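\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=1pt,topsep=3pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Kgen}{\mathcal K_{\mathrm{gen}}}
\newcommand{\Tr}{\mathcal T}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\V}{\operatorname{V}}
\newcommand{\rec}{\operatorname{rec}}

\title{Contrastive Learning in the Limit:\\ Every Task at Every Corruption Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

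\begin{document}
\maketitle

\begin{abstract}
A contrastive presentation shows unordered pairs of points with opposite labels and hides which point is positive. \citet{src} characterized the countable classes that can be identified from such data when finitely many pairs are corrupt. We extend their theorem in two directions: to a family of tasks that includes list identification and generation, and to unbounded corruption.
(1)~At an unknown finite budget, every task is decided by finite ordered families that we call cascades.
(2)~At a known budget, a task is solvable exactly when its presentations have compatible finite witnesses, and the order of the data never matters. For identification we also characterize the computable case.
(3)~When corruption is unbounded but sublinear in the number of honestly shown positives, a weaker kind of cascade decides every task.
(4)~At each known budget, the generatable classes form a set that is neither analytic nor coanalytic, and the classes identifiable with two guesses form a set that is not analytic. So neither task has a tell-tale criterion. In particular, one witness per hypothesis is not necessary for generation, which answers a question of Li et al.

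\smallskip\noindent\textbf{Keywords:} identification in the limit, generation in the limit, list identification, contrastive presentations, adversarial corruption
\end{abstract}

\section{Introduction}

In the model of \citet{gold}, a learner receives the elements of an unknown set one at a time and has to settle on a correct description of it. \citet{angluin} determined when this is possible, in terms of finite tell-tale sets. Two weaker goals have since been understood as well. Producing unseen elements of the set is possible for every countable class of infinite sets \citep{km}. Keeping the set on a list of $\ell$ guesses is governed by a recursive tell-tale condition \citep{cpt}.

\citet{src} replaced the elements by pairs that straddle the boundary of the set. Their main theorem characterizes identification for every finite number of corrupt pairs, known or unknown. For generation in the limit they obtained an exact criterion on finite classes with clean data. They left open countable classes, corrupted generation, and corruption that grows with the honest data. This paper gives exact criteria for all three.

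\paragraph{The model.}
The target is a subset $h$ of a countable space $\X$. A pair is \emph{honest} if exactly one of its points lies in $h$, and \emph{corrupt} otherwise. An adversary chooses a stream of unordered pairs that mentions every point of $h$. A budget limits the number of corrupt pairs.

\paragraph{Tasks.}
In each round our learner selects a finite family of hypotheses, and the target must belong to all but finitely many selections. A \emph{task} specifies which families are \emph{feasible}, that is, allowed as selections. Families of at most one member give identification, and families of at most $\ell$ members give list identification. Families with infinite intersection give generation (Lemma~\ref{lem:gen}).

\paragraph{Two examples.}
\begin{itemize}
\item \emph{An obstruction without a shared presentation.} Take disjoint infinite sets $A,B,C$ and three more points $\alpha,\beta,z$. Let $a=C\cup A\cup\{\alpha\}$, $b=C\cup B\cup\{\beta\}$ and $s=A\cup B$, a pattern from \citet[Example~6.17]{src}. No pair that meets $C$ is honest for all three sets, so no stream presents all three with finitely many corrupt pairs. Yet generation fails at an unknown budget. The adversary first commits the learner to $a$ and $b$. It then stops showing $C$, presents $s$, and declares the past corrupt. The learner is now committed to three sets with empty intersection.
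\item \emph{Robustness without a size bound.} Let the hypotheses be the complements of disjoint sets of sizes $1,2,3,\dots$. Score each hypothesis by the number of pairs it rejects plus the size of its complement. The lowest score identifies the target whenever the lead of honestly shown positives over corrupt pairs tends to infinity.
\end{itemize}

\subsection{Main results}

All classes are countable. For hypotheses $h_1,\dots,h_r$, let $\Gamma_i$ be the set of pairs that are honest for each of $h_1,\dots,h_i$. The sequence is a \emph{cascade} if each $\Gamma_i$ is nonempty and covers all but finitely many points of $h_i$. It is a \emph{weak cascade} if each $\Gamma_i$ covers infinitely many points of $h_i$.

\paragraph{(1) Unknown budgets.}
A task is solvable at an unknown finite budget if and only if every cascade is feasible (Theorem~\ref{thm:fin}). So generation is possible exactly when every cascade has infinite intersection, and $\ell$ guesses suffice exactly when no cascade has length $\ell+1$. The case $\ell=1$ is the unknown-budget part of the main theorem of \citet{src}.

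\paragraph{(2) Known budgets.}
A task is solvable at budget $k$ if and only if each presentation has a finite part, its witness, such that presentations containing one another's witnesses have a feasible family of targets (Theorem~\ref{thm:known}). The learner can always ignore the order of the pairs. With $k=0$ this characterizes clean contrastive generation. For identification, a computable learner exists exactly when the conditions of \citet{src} hold with uniformly enumerable tell-tales (Theorem~\ref{thm:eff}).

\paragraph{(3) Unbounded budgets.}
Let the hypotheses be infinite, and allow $\varphi(m)$ corrupt pairs once honest pairs have shown $m$ positives. For every nondecreasing, unbounded and sublinear $\varphi$, a task is solvable if and only if every weak cascade is feasible (Theorem~\ref{thm:pace}). One learner serves all such $\varphi$. For identification the condition says that the complements of the hypotheses are finite and pairwise disjoint (Corollary~\ref{cor:holes}).

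\paragraph{(4) The limit of tell-tale criteria.}
For identification at a known budget, the criterion of \citet{src} is more explicit than~(2). We prove that no criterion of that form extends to generation, or even to two guesses: the solvable classes do not form an analytic set (Theorem~\ref{thm:hard}). We also give an explicit class that is generatable at every known budget and has no compatible witness assignment in their sense (Corollary~\ref{cor:nowit}).

\subsection{The idea: nested locks}

Suppose that the adversary confines itself to a set $E$ of pairs that suffices to present $h$. It can then reach a history after which the learner selects $h$ for as long as the stream stays in $E$. This commitment survives when the adversary passes to a subset of $E$, even one that no longer covers $h$. So commitments accumulate along a decreasing chain $\Gamma_1\supseteq\Gamma_2\supseteq\cdots$.

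At an unknown budget, each new hypothesis can treat the whole past as corruption. Only the chain matters, and this leads to cascades. At a known budget, the past must remain nearly honest for every later hypothesis. This dependence on history is rich enough to encode arbitrary trees.

\paragraph{Organization.}
Section~\ref{sec:rel} discusses earlier work, Section~\ref{sec:pre} gives definitions, and Section~\ref{sec:tools} collects the tools. Section~\ref{sec:finite} treats finite budgets and Section~\ref{sec:pace} unbounded ones. Section~\ref{sec:hard} contains the complexity bounds, and Section~\ref{sec:con} the remaining questions. Long proofs are sketched in the text and given in full in the appendix.

\section{Related Work}\label{sec:rel}

\paragraph{Identification in the limit.}
Locking sequences are due to \citet{blum}, and learners that ignore the order of a text were studied by \citet{fulk}. Our effective theorem builds on the enumeration of tell-tales by \citet{angluin}. \citet{bgs} characterize solvable inductive problems topologically when the answers partition the possible worlds. In our tasks the answers overlap. \citet{cpt} give a tell-tale criterion for every list size from texts. Theorem~\ref{thm:hard} shows that contrastive data differ in this respect already at list size two.

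\paragraph{Generation in the limit.}
The task is due to \citet{km}. \citet{mvyz} study it on texts with infinite contamination, and we borrow from them the priority ordering and the use of summable error thresholds. \citet{wit} characterize generation from texts by one finite witness per language. \citet{mpvz} characterize stable generation by a non-clashing condition on witnesses. Both papers extract witnesses from canonical histories, and Theorem~\ref{thm:known} adapts that method. The search of \citet{wit} regards an output as correct once it has appeared, which is unsound when negatives appear too. Our search tests the hypotheses in turn.

\paragraph{Learning from pair signals.}
The closest work is \citet{src}, whose extended version we cite by theorem number. The model, the common crossing graph and the measure of honest progress are theirs. They characterize clean generation on finite classes (Theorem~6.16), show that finite subclasses do not decide it (Theorem~6.19), and prove that one compatible witness per hypothesis suffices (Theorem~6.22). For growing corruption they prove that disjoint complements of uniformly bounded size suffice for identification (Proposition~7.11). Our tree constructions start from the class in their Theorem~6.19.

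\section{Preliminaries}\label{sec:pre}

\paragraph{Setting.}
The space $\X$ is countably infinite, with a fixed enumeration, and $\Nat=\{0,1,\dots\}$. A \emph{hypothesis} is a set $h$ with $\varnothing\ne h\subsetneq\X$. Its \emph{hole} is $\X\setminus h$. A \emph{class} $\Hyp=\{g_0,g_1,\dots\}$ is a nonempty finite or countable set of hypotheses, listed without repetition unless we say otherwise.

A \emph{pair} is a two-element subset of $\X$. It \emph{crosses} $h$ if exactly one of its points is in $h$, and $\Delta(h)$ is the set of such pairs. For a finite family $\F$ put $\Gamma(\F)=\bigcap_{h\in\F}\Delta(h)$. A \emph{stream} $P$ is an infinite sequence of pairs, with prefixes $P_{\le n}$. For a set or sequence $E$ of pairs, $\V(E)$ is the set of its points, and $E$ \emph{covers} every subset of $\V(E)$. We write $E^*$ for the finite sequences over a set $E$, and $\sqsubseteq$ for the prefix order. A \emph{listing} of $E\neq\varnothing$ is a stream whose set of pairs is $E$.

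For a finite sequence $\sigma$, the \emph{violation count} $v_h(\sigma)$ is the number of rounds whose pair does not cross $h$. The \emph{progress} $m_h(\sigma)$ is the number of points of $h$ that lie in a pair of $\sigma$ that crosses $h$.

\begin{definition}[Presentations]\label{def:pres}
Let $P$ be a stream that covers $h$. It is a presentation of $h$
\begin{itemize}
\item \emph{at budget $k\in\Nat$} if $v_h(P_{\le n})\le k$ for all $n$ (\emph{clean} if $k=0$);
\item \emph{at budget $\Fin$} if $v_h(P_{\le n})$ is bounded;
\item \emph{at pace $\varphi$}, for a nondecreasing unbounded $\varphi:\Nat\to\Nat$, if the pairs of $P$ that cross $h$ cover $h$ and $v_h(P_{\le n})\le\varphi(m_h(P_{\le n}))$ for all $n$;
\item \emph{with vanishing corruption} if $m_h(P_{\le n})\to\infty$ and $v_h(P_{\le n})/m_h(P_{\le n})\to0$;
\item \emph{with outpaced corruption} if $m_h(P_{\le n})-v_h(P_{\le n})\to\infty$.
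\end{itemize}
We use the last three regimes only for infinite hypotheses.
\end{definition}

\begin{definition}[Tasks]
A \emph{task} on $\Hyp$ is a collection $\K$ of finite subsets of $\Hyp$ that contains $\varnothing$ and is closed under subsets. Its members are \emph{feasible}. A \emph{learner} $L$ maps finite sequences of pairs to $\K$. It \emph{succeeds for $h$ on $P$} if $h\in L(P_{\le n})$ for all large $n$. The task is \emph{solvable} in a regime if one learner succeeds for every $h\in\Hyp$ on every presentation of $h$ in that regime.
\end{definition}

The task $\K_\ell=\{\F:|\F|\le\ell\}$ is \emph{$\ell$-list identification}, and $\K_1$ is \emph{identification}. A class is \emph{generatable} in a regime if some map $G$ from finite sequences to $\X$ satisfies $G(P_{\le n})\in h\setminus\V(P_{\le n})$ for all large $n$, on every presentation $P$ of every $h\in\Hyp$. Let $\Kgen$ consist of the finite families with infinite intersection, where $\bigcap\varnothing=\X$.

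We rely on two earlier results. The first is used only in Theorem~\ref{thm:eff}.

\begin{theorem}[{\citealp[Theorem~5.2 and its proof]{src}}]\label{thm:src}
A class $\Hyp$ is identifiable at budget $k\in\Nat$ if and only if
\begin{enumerate}[label=\textnormal{(\Roman*)}]
\item $g\cup h=\X$ and $|g\cap h|\ge2k+1$ whenever $g,h\in\Hyp$ are incomparable, and
\item each $g\in\Hyp$ has a finite $T_g\subseteq g$ with $|T_g\setminus f|\ge2k+1$ for all $f\in\Hyp$ with $f\subsetneq g$.
\end{enumerate}
Under these conditions, for any such $T_g$ and any presentation $P$ at budget $k$ of a member $h\ne g$, the test ``$T_g\subseteq\V(P_{\le n})$ and $v_g(P_{\le n})\le k$'' fails for all large $n$.
\end{theorem}

A \emph{tree} is a nonempty prefix-closed subset of $\Nat^*$. It is \emph{well-founded} if it has no infinite branch.

\begin{theorem}[{\citealp[Theorem~27.1]{kechris}}]\label{thm:wf}
The trees with an infinite branch form a complete analytic set. In particular, this set is not coanalytic, and the set of well-founded trees is not analytic.
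\end{theorem}

\section{Locks and Cascades}\label{sec:tools}

This section gives the adversary's tool, the learner's tool, and the reduction of generation to a task.

\subsection{Locks}

Fix a learner $L$. A finite sequence $\sigma$ \emph{locks $h$ over $E$} if $h\in L(\sigma\rho)$ for all $\rho\in E^*$. Every extension of $\sigma$ by pairs of $E$ then does so too. The next lemma is the argument of \citet{blum}.

\begin{lemma}[Locking]\label{lem:lock}
Let $E\ne\varnothing$, and let $L$ succeed for $h$ on $\sigma P$ for every listing $P$ of $E$. Then $\sigma\tau$ locks $h$ over $E$ for some $\tau\in E^*$.
\end{lemma}

\begin{proof}
Suppose not. Starting from $\sigma$, alternate two moves: extend inside $E$ until the output omits $h$, then append the next pair of a fixed listing of $E$. The result is $\sigma P$ for a listing $P$ of $E$, and $L$ omits $h$ infinitely often on it.
\end{proof}

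\begin{definition}[Cascades]
Let $h_1,\dots,h_r\in\Hyp$ be distinct, with $r\ge1$, and put $\Gamma_i=\Gamma(h_1,\dots,h_i)$. The sequence is a \emph{cascade} if $\Gamma_r\ne\varnothing$ and $h_i\setminus\V(\Gamma_i)$ is finite for every $i$. It is a \emph{weak cascade} if $h_i\cap\V(\Gamma_i)$ is infinite for every $i$. We call it feasible if $\{h_1,\dots,h_r\}$ is.
\end{definition}

A point lies in $\V(\Gamma_i)$ exactly when some point has the opposite membership in each of $h_1,\dots,h_i$. So both conditions can be read from the Venn diagram of the family.

\begin{lemma}[Partners]\label{lem:partner}
Let $\F$ be a finite nonempty family with $v_h(\sigma)\le k$ for all $h\in\F$. Then every set of more than $2k|\F|$ points of $\V(\sigma)$ meets $\V(\Gamma(\F))$.
\end{lemma}

\begin{proof}
At most $k|\F|$ rounds have a pair outside $\Gamma(\F)$, and each shows two points.
\end{proof}

\subsection{Priorities}

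Given nondecreasing functions $e_i:\Nat\to\Nat$, the \emph{priority order} at time $n$ sorts $\{g_i:i\le n\}$ by increasing $i+e_i(n)$, with ties broken by index \citep[compare][]{mvyz}.

\begin{lemma}[Priority]\label{lem:prio}
If $e_j$ is bounded, then for all large $n$, every $g_i$ that precedes $g_j$ has bounded $e_i$.
\end{lemma}

\begin{proof}
Let $B=j+\sup e_j$. Only indices $i\le B$ can precede $j$. Each of these with unbounded $e_i$ has $i+e_i(n)>B$ from some time on.
\end{proof}

\begin{lemma}[Generation is a task]\label{lem:gen}
In every regime of Definition~\ref{def:pres}, $\Hyp$ is generatable if and only if $\Kgen$ is solvable.
\end{lemma}

\begin{proof}
Given a learner $L$, output the least point of $\bigcap L(\sigma)\setminus\V(\sigma)$. It lies in the target whenever $L(\sigma)$ contains the target.

Given a generator $G$, let $e_i(n)$ count the rounds $t\le n$ with $G(P_{\le t})\notin g_i\setminus\V(P_{\le t})$. Select the longest feasible initial segment of the priority order. The count of the target $h$ is bounded. By Lemma~\ref{lem:prio}, for large $n$ all members of the segment $\F$ that ends at $h$ have bounded counts. So all late outputs of $G$ are unseen points of $\bigcap\F$. Since $P$ covers $h\supseteq\bigcap\F$, this intersection is infinite. Hence $\F$ is feasible and $h$ is selected.
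\end{proof}

\section{Every Task at Every Finite Budget}\label{sec:finite}

We begin with the unknown budget, where the criterion involves only finitely many hypotheses at a time.

\subsection{Unknown budgets}

\begin{theorem}[Cascade theorem]\label{thm:fin}
A task $\K$ on a class $\Hyp$ is solvable at budget $\Fin$ if and only if every cascade in $\Hyp$ is feasible.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $L$ solve $\K$, and let $h_1,\dots,h_r$ be a cascade. Choose a finite sequence $\sigma_0$ that covers the finite set $\bigcup_i(h_i\setminus\V(\Gamma_i))$. Any finite extension of $\sigma_0$, followed by a listing of $\Gamma_i$, presents $h_i$ at budget $\Fin$. So for $i=1,\dots,r$, Lemma~\ref{lem:lock} extends $\sigma_{i-1}$ by pairs of $\Gamma_i$ to a sequence $\sigma_i$ that locks $h_i$ over $\Gamma_i$. The sets $\Gamma_i$ decrease, so $\sigma_r$ extends each $\sigma_i$ by pairs of $\Gamma_i$. Thus $\{h_1,\dots,h_r\}\subseteq L(\sigma_r)\in\K$.

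\emph{Sufficiency.} At time $n$, scan the priority order for $e_i(n)=v_{g_i}(P_{\le n})$. Start with the empty sequence, and append a hypothesis whenever the result is a cascade. Select the members of the final sequence. They form a feasible family.

Let $P$ present $h$, and let $h_1,\dots,h_r$ be the hypotheses appended before the scan reaches $h$. For large $n$ they have bounded violation counts on $P$, by Lemma~\ref{lem:prio}. So all but finitely many rounds of $P$ have a pair in $\Gamma(h_1,\dots,h_r,h)$. This set is therefore nonempty. It covers all but finitely many points of $h$, because $P$ covers $h$. Hence the scan appends $h$.
\end{proof}

\begin{corollary}[Lists and generation]\label{cor:fin}
At budget $\Fin$, a class is $\ell$-list identifiable if and only if it has no cascade of length $\ell+1$. It is generatable if and only if every cascade has infinite intersection. Each property holds if and only if it holds for all finite subclasses.
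\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:fin} and Lemma~\ref{lem:gen}. A nonempty initial segment of a cascade is a cascade, and being a cascade does not depend on the ambient class.
\end{proof}

In the first example of the introduction, $(a,b,s)$ is a cascade with empty intersection.

\subsection{Known budgets}

On finite classes, shared presentations are the only obstruction. For clean generation this is Theorem~6.16 of \citet{src}.

\begin{proposition}[Finite classes]\label{prop:finite}
A task on a finite class is solvable at budget $k$ if and only if every family with a common presentation at budget $k$ is feasible.
\end{proposition}

\begin{proof}
On a common presentation, late outputs contain the whole family. This gives necessity.

For sufficiency, split $\X$ into the cells of the Venn diagram of $\Hyp$. Let $Z_h$ contain every finite cell inside $h$, and $2k|\Hyp|+1$ points of every infinite cell inside $h$. If $|\sigma|\le k|\Hyp|$, select $\varnothing$. Otherwise select $\F=\{h:v_h(\sigma)\le k,\ Z_h\subseteq\V(\sigma)\}$. The target is selected from some time on.

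Suppose $\F\ne\varnothing$. Some pair of $\sigma$ lies in $\Gamma(\F)$. By Lemma~\ref{lem:partner}, every infinite cell inside a member of $\F$ meets $\V(\Gamma(\F))$, and hence lies in it. So $\sigma$ followed by a listing of $\Gamma(\F)$ is a common presentation, and $\F$ is feasible.
\end{proof}

For countable classes we attach a witness to each presentation. The \emph{record} $\rec(P)$ of a finite or infinite sequence maps each pair to its number of occurrences, in $\Nat\cup\{\infty\}$. We order records pointwise and call the record of a finite sequence \emph{finite}. Whether a stream presents $h$ at budget $k$ depends only on its record.

\begin{definition}[Witness systems]
An \emph{instance} is a tuple $(h,M)$, where $h\in\Hyp$ and $M$ is the record of a presentation of $h$ at budget $k$. A \emph{witness system} assigns a finite record $W(h,M)\le M$ to each instance. It is \emph{compatible} with $\K$ if, for all instances $(h_1,M_1),\dots,(h_r,M_r)$,
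\[
 W(h_i,M_i)\le M_j\ \text{ for all }i,j\quad\Longrightarrow\quad\{h_1,\dots,h_r\}\in\K .
\]
\end{definition}

\begin{theorem}[Witness theorem]\label{thm:known}
For a task $\K$ on a class $\Hyp$ and $k\in\Nat$, the following are equivalent:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\K$ is solvable at budget $k$;
\item some witness system is compatible with $\K$;
\item $\K$ is solvable at budget $k$ by a learner that depends only on the record of its input.
\end{enumerate}
If all hypotheses are infinite, the learner in \textnormal{(iii)} can be chosen to depend only on the set of observed pairs.
\end{theorem}

\begin{proof}[Proof sketch]
The main step is from (i) to (ii). Arrange each record into a canonical stream by visiting the hypotheses in turn and taking, for each, the first available extension on which the learner omits it. For the target this search eventually finds nothing, and the history at that moment is the witness. Records that contain one another's witnesses produce nested histories, so a single output contains all their targets. See Appendix~\ref{app:finite}.
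\end{proof}

By Lemma~\ref{lem:gen}, the case $\K=\Kgen$ characterizes generation at every known budget. The generator in that lemma uses only $L(\sigma)$ and $\V(\sigma)$. So a countable class that is generatable at budget $k$ has a generator that ignores order and repetition.

\subsection{Computable identifiers}

Here $\X=\Nat$. An \emph{indexed family} is a sequence $(g_i)_{i\in\Nat}$ of hypotheses, possibly with repetitions, for which $x\in g_i$ is decidable from $(i,x)$. A \emph{computable identifier} is a total computable map from finite sequences to indices that converges, on each presentation, to an index of the target.

\begin{theorem}[Effective identification]\label{thm:eff}
An indexed family has a computable identifier at budget $k\in\Nat$ if and only if it satisfies \textnormal{(I)}, and each $g_i$ has a set $T_i$ as in \textnormal{(II)} such that $\{(i,x):x\in T_i\}$ is computably enumerable.
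\end{theorem}

\begin{proof}[Proof sketch]
For each $D\subseteq g_i$ with $|D|\le2k$, cover $D$ once and search for mind changes without touching $D$ again. This enumerates a finite set of which every smaller hypothesis that avoids $D$ misses a further point. Iterating $2k+1$ times gives $T_i$. See Appendix~\ref{app:finite}.
\end{proof}

\section{Unbounded Budgets}\label{sec:pace}

A budget that grows with time makes any two hypotheses indistinguishable \citep[Proposition~7.10]{src}. When it grows with progress, all sublinear rates lead to one criterion.

\begin{theorem}[Weak cascade theorem]\label{thm:pace}
For a task $\K$ on a class of infinite hypotheses, the following are equivalent:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\K$ is solvable with vanishing corruption;
\item $\K$ is solvable at some pace $\varphi$;
\item every weak cascade is feasible.
\end{enumerate}
Hence \textnormal{(iii)} characterizes solvability at each pace with $\varphi(m)=o(m)$.
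\end{theorem}

\begin{proof}[Proof sketch]
In a weak cascade, $h_r$ can gain progress at no cost to any member. The budget that it earns pays for progress of $h_{r-1}$, and so on down to $h_1$. This gives a common presentation at any pace. Conversely, select the hypotheses with high progress and a small share of violations. Sorted by increasing progress, they always form a weak cascade. See Appendix~\ref{app:pace}.
\end{proof}

For identification the same classes tolerate much more corruption. This answers open question~(iii) of \citet{src}.

\begin{corollary}[Finite disjoint holes]\label{cor:holes}
Let $\Hyp$ have at least two members, all infinite. The following are equivalent:
\textnormal{(i)}~$\Hyp$ is identifiable with outpaced corruption;
\textnormal{(ii)}~$\Hyp$ is identifiable at some pace;
\textnormal{(iii)}~the holes of the members are finite and pairwise disjoint.
\end{corollary}

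\begin{proof}
Corruption at pace $\lfloor\sqrt m\rfloor$ is outpaced, so (i) implies (ii).

Assume (ii), and let $g\ne h$. By Theorem~\ref{thm:pace}, $(g,h)$ is not a weak cascade, so $O=h\cap\V(\Gamma(g,h))$ is finite. Suppose that some $z$ lies outside $g\cup h$. The pairs $\{x,z\}$ with $x\in g\cap h$ show that $g\cap h\subseteq O$. Then $g\setminus h$ and $h\setminus g$ are infinite, and the pairs between them give $h\setminus g\subseteq O$, a contradiction. So the two holes are disjoint. Every pair that joins them crosses $g$ and $h$, so the hole of $g$ lies in $O$ and is finite.

Assume (iii). Output the least-index $g$ that minimizes $v_g+|\X\setminus g|$. Let $h$ be the target and $g\ne h$. The hole of $h$ lies in $g$. So if a pair crosses $h$ and its positive point lies in $g$, it does not cross $g$. Distinct positives of $h$ need distinct crossing pairs, which gives $v_g+|\X\setminus g|\ge m_h$. The score $v_h+|\X\setminus h|$ of the target is eventually below $m_h$.
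\end{proof}

\section{The Limit of Tell-Tale Criteria}\label{sec:hard}

Code a class by a sequence of its members, with repetitions allowed. A code is a point of the Polish space $(2^\X)^\Nat$. Conditions (I) and (II) and both cascade criteria quantify only over points, indices and finite sets, so for lists and generation they define Borel sets of codes. A criterion of the form ``one can assign a finite set to each hypothesis so that a Borel condition holds'' defines an analytic set. A criterion that forbids a countable configuration with a Borel description defines a coanalytic set. Theorem~\ref{thm:known} has neither form, and for generation this is unavoidable.

\begin{theorem}[Complexity at known budgets]\label{thm:hard}
Let $k\in\Nat$. The set of codes of classes that are generatable at budget $k$ is neither analytic nor coanalytic. The set of codes of classes that are $2$-list identifiable at budget $k$ is not analytic.
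\end{theorem}

The theorem follows from two constructions.

\subsection{A branch that helps the adversary}

Partition $\X$ into infinite sets $A$, $B$, $C=\{c_0,c_1,\dots\}$ and $R_u$ for $u\in\Nat^*$, and three points $\alpha,\beta,z$. Put $R=\bigcup_uR_u$ and
\[
 a=C\cup A\cup R\cup\{\alpha\},\qquad b=C\cup B\cup\{\beta\},\qquad
 s_t=\{c_j:j<|t|\}\cup A\cup B\cup\bigcup_{u\sqsubseteq t}R_u .
\]
For a tree $\Tr$ let $\Hyp_\Tr=\{a,b\}\cup\{s_t:t\in\Tr\}$. The set $\Gamma(a,b,s_t)$ consists of the pairs $\{c_j,z\}$ with $j<|t|$, the pairs that join $A\cup(R\cap s_t)$ to $\beta$, and the pairs that join $\{\alpha\}\cup(R\setminus s_t)$ to $B$. Thus
\begin{equation}\label{eq:triple}
 \V(\Gamma(a,b,s_t))=\X\setminus\{c_j:j\ge|t|\},\qquad a\cap b\cap s_t=\{c_j:j<|t|\}.
\end{equation}

\begin{proposition}[First reduction]\label{prop:A}
If $\Tr$ is well-founded, then $\Hyp_\Tr$ is $2$-list identifiable and generatable at every budget $k\in\Nat$. Otherwise it is neither, even from clean data.
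\end{proposition}

\begin{proof}[Proof sketch]
The learner gives up $a$ only while it has evidence for some $s_t$. On a presentation of $a$, the nodes $t$ for which this happens form a chain, and each causes trouble for a finite time. Along an infinite branch, the adversary can instead lock $a$ and $b$ and then present some $s_t$. See Appendix~\ref{app:hard}.
\end{proof}

\citet[Definition~6.21]{src} assign a finite set $Z(h)\subseteq h$ to each hypothesis. They call $h$ \emph{active} at a finite set $E$ of pairs if $E\subseteq\Delta(h)$ and $Z(h)\subseteq\V(E)$. The assignment is compatible if, for every $E$ with an active hypothesis, the intersection of the active hypotheses is not contained in $\V(E)$. Their open question~(i) asks whether every generatable class has such an assignment.

\begin{corollary}[One witness per hypothesis is not necessary]\label{cor:nowit}
Let $\Tr$ be the tree of strictly decreasing sequences. Then $\Hyp_\Tr$ is generatable at every budget $k\in\Nat$, but it has no compatible assignment $Z$.
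\end{corollary}

\begin{proof}
The tree is well-founded, so Proposition~\ref{prop:A} applies. Given $Z$, choose $t\in\Tr$ with $|t|>j$ for all $c_j\in Z(a)\cup Z(b)$. By \eqref{eq:triple}, some finite $E\subseteq\Gamma(a,b,s_t)$ covers $Z(a)$, $Z(b)$, $Z(s_t)$ and $a\cap b\cap s_t$. All three hypotheses are active at $E$, and their intersection lies in $\V(E)$.
\end{proof}

\subsection{A branch that helps the learner}

Now partition $\X$ into infinite sets $A$, $B$, $Y_i$ and $\{c_{i,0},c_{i,1},\dots\}$, and points $\alpha,\beta,y_i,q_i$, where $i\in\Nat$. The table defines hypotheses $a$, $b$, $h_l$ for $l\in\Nat$, and $s_d$ for nonempty $d=(d_0,\dots,d_{|d|-1})\in\Nat^*$. Each entry says when the row lies in the hypothesis.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & $a$ & $b$ & $h_l$ & $s_d$\\
\midrule
$A$ & yes & no & yes & yes\\
$\beta$ & no & yes & no & no\\ \addlinespace
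$B$ & no & yes & yes & yes\\
$\alpha$ & yes & no & no & no\\ \addlinespace
$Y_i$ & yes & yes & $l\ne i$ & $i<|d|$\\
$y_i$ & no & no & $l=i$ & $i\ge|d|$\\ \addlinespace
$c_{i,j}$ & yes & no & $l=i$ & $i\ge|d|$ or $j\le d_i$\\
$q_i$ & no & yes & $l\ne i$ & no\\
\bottomrule
\end{tabular}
\end{center}
Let $D_\Tr$ be the set of nonempty $d$ such that no $t\in\Tr$ of length $|d|$ has $t_i\le d_i$ for all $i<|d|$. Put $\Hyp'_\Tr=\{a,b\}\cup\{h_l:l\in\Nat\}\cup\{s_d:d\in D_\Tr\}$.

\begin{proposition}[Second reduction]\label{prop:B}
If $\Tr$ has an infinite branch, then $\Hyp'_\Tr$ is generatable at every budget $k\in\Nat$. Otherwise it is not generatable, even from clean data.
\end{proposition}

\begin{proof}[Proof sketch]
A branch tells the learner how far along $c_{i,0},c_{i,1},\dots$ to look before it selects $h_i$. Conversely, the places where a successful learner locks $h_0,h_1,\dots$ bound nodes of every length, and K\"onig's lemma gives a branch. See Appendix~\ref{app:hard}.
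\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In each construction, reserve one position of the code for every possible hypothesis, and fill it with $a$ when that hypothesis is absent. Each of the conditions $t\in\Tr$ and $d\in D_\Tr$ depends on finitely many nodes. So the codes of $\Hyp_\Tr$ and $\Hyp'_\Tr$ are continuous functions of $\Tr$. Continuous preimages preserve analytic and coanalytic sets. The claims follow from Propositions~\ref{prop:A} and~\ref{prop:B} and Theorem~\ref{thm:wf}.
\end{proof}

\section{Conclusion}\label{sec:con}

We characterized every task on a countable class at known finite budgets, at an unknown finite budget, and at sublinear paces. In the last two regimes, finite ordered families decide solvability. At known budgets they do not, and the tell-tale form of the identification theorem is lost as soon as a second guess is allowed.

We leave three questions open.
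\begin{enumerate}[label=(\roman*)]
\item \emph{Uncountable classes.} Our canonical stream visits every hypothesis. Can the order of the pairs matter for generation when the class is uncountable?
\item \emph{Uniform generation.} Our criteria give no bound on convergence time. Which dimension governs uniform generation under corruption?
\item \emph{Linear paces.} Corollary~\ref{cor:holes} settles identification at pace $\lfloor\varepsilon m\rfloor$ for $0<\varepsilon<1$. How do other tasks depend on $\varepsilon$?
\end{enumerate}

\appendix

\section{Roadmap of the Appendix}

Appendix~\ref{app:finite} proves Theorems~\ref{thm:known} and~\ref{thm:eff}. Appendix~\ref{app:pace} proves Theorem~\ref{thm:pace}. Appendix~\ref{app:hard} proves Propositions~\ref{prop:A} and~\ref{prop:B}. The three parts are independent, and they use only results from Sections~\ref{sec:pre} and~\ref{sec:tools}.

\section{Proofs for Section~\ref{sec:finite}}\label{app:finite}

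\begin{proof}[Proof of Theorem~\ref{thm:known}]
Clearly (iii) implies (i). We first derive (iii) from (ii), and then (ii) from (i) in four steps.

\emph{The learner.} On an input of length $n$ with record $S$, select those $g_i$ with $i\le n$ for which some instance $(g_i,M)$ has $W(g_i,M)\le S\le M$. Compatibility makes this family feasible. On a presentation of $h$ with record $M$, every long prefix has a record between $W(h,M)$ and $M$. So $h$ is selected from some time on.

If $h$ is infinite, deleting repeated pairs from a presentation of $h$ leaves a presentation at the same budget. Running the learner on the input without its repetitions proves the last sentence of the theorem.

\emph{Canonical histories.} Let $L$ solve $\K$ at budget $k$. Fix an enumeration of all finite sequences of pairs. Let $f_0,f_1,\dots$ list each member of $\Hyp$ infinitely often, and let $p_0,p_1,\dots$ list each pair infinitely often. Say that $\sigma$ \emph{fits} a record $M$ if $\rec(\sigma)\le M$. For any record $M$, finite or not, let $\sigma^M_0$ be empty and perform stages $s=0,1,\dots$:
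\begin{enumerate}
\item Let $\rho_s$ be the first $\rho\sqsupseteq\sigma^M_s$ that fits $M$ and has $f_s\notin L(\rho)$. If there is none, call the stage \emph{quiet} and put $\rho_s=\sigma^M_s$.
\item Put $\sigma^M_{s+1}=\rho_sp_s$ if this sequence fits $M$, and $\sigma^M_{s+1}=\rho_s$ otherwise.
\end{enumerate}

\emph{The witnesses.} Let $(h,M)$ be an instance, and let $P$ be the union of the sequences $\sigma^M_s$. Then $\rec(P)\le M$. If a pair $p$ occurred fewer than $M(p)$ times in $P$, it would occur finitely often. But step~2 would then append it at every stage with $p_s=p$, a contradiction. So $\rec(P)=M$, and $P$ is a presentation of $h$.

The sequences $\rho_s$ are prefixes of $P$ whose lengths tend to infinity. Hence $h\in L(\rho_s)$ for all large $s$, and some stage $s=s(h,M)$ with $f_s=h$ is quiet. Put $W(h,M)=\rec(\sigma^M_s)$.

\emph{Restriction.} We claim that, for all records $S,M$ and all $s$,
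\begin{equation}\label{eq:restrict}
 \rec(\sigma^M_s)\le S\le M\quad\Longrightarrow\quad\sigma^S_t=\sigma^M_t\ \text{ for all }t\le s .
\end{equation}
Suppose that the two histories agree at the start of a stage $t<s$. Every sequence that fits $S$ fits $M$. If step~1 finds a sequence for $M$, that sequence is a prefix of $\sigma^M_s$ and so fits $S$. It is then also the first choice for $S$. If step~1 finds none for $M$, it finds none for $S$. In the same way, $\rho_tp_t$ fits $M$ if and only if it fits $S$. This proves \eqref{eq:restrict} by induction.

\emph{Compatibility.} Let $W(h_i,M_i)\le M_j$ for all $i,j\le r$. Let $S$ be the pointwise maximum of these witnesses, so that $W(h_i,M_i)\le S\le M_i$ for each $i$. Put $s_i=s(h_i,M_i)$ and $\rho=\sigma^S_{\max_is_i}$. By \eqref{eq:restrict}, $\rho$ extends $\sigma^S_{s_i}=\sigma^{M_i}_{s_i}$. It also fits $M_i$. Stage $s_i$ is quiet for $M_i$, so $h_i\in L(\rho)$. Hence $\{h_1,\dots,h_r\}\subseteq L(\rho)\in\K$.
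\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
We prove sufficiency, and then build the tell-tales one missed point at a time.

\emph{Sufficiency.} Let $T_{i,n}$ be the part of $T_i$ enumerated within $n$ steps. Output the least $i\le n$ with $T_{i,n}\subseteq\V(P_{\le n})$ and $v_{g_i}(P_{\le n})\le k$, or $0$ if there is none. The least index of the target passes this test for all large $n$. Each smaller index $i$ eventually has $T_{i,n}=T_i$, and so fails for all large $n$ by Theorem~\ref{thm:src}.

\emph{One more missed point.} Let $I$ be a computable identifier. Theorem~\ref{thm:src} gives (I). Fix $g=g_i$ and find $z\notin g$ by search. For each $D\subseteq g$ with $|D|\le2k$ we enumerate a set $U_D\subseteq g\setminus D$, uniformly in $i$ and $D$.

Search for $w\in g\setminus D$ and put it into $U_D$. If there is no such point, $U_D$ stays empty. As in the necessity proof of \citet{src}, split $D$ into sets $D',D''$ of size at most $k$, and let $\sigma$ list the pairs $\{x,z\}$ for $x\in D'$ and $\{x,w\}$ for $x\in D''$. Let $E=\{\{y,z\}:y\in g\setminus D\}$. Now repeat the following step. Search for $\rho\in E^*$ with $I(\sigma\rho)\ne I(\sigma)$. When one is found, extend $\sigma$ by $\rho$ and by the next pair of a computable listing of $E$, and put $\V(\sigma)\cap(g\setminus D)$ into $U_D$.

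Only the initial pairs for $D''$ fail to cross $g$. So infinitely many successful searches would give a presentation of $g$ at budget $k$ on which $I$ diverges. Hence $U_D$ is finite, and the final $\sigma$ has $I(\sigma\rho)=I(\sigma)$ for all $\rho\in E^*$. Continuing with a listing of $E$ shows that $I(\sigma)$ is an index of $g$.

Let $f\subsetneq g$ be a member of the family with $f\cap D=\varnothing$. We claim that $U_D\not\subseteq f$. The point $w$ exists because $f\ne\varnothing$. Suppose $U_D\subseteq f$, and continue the final $\sigma$ with a listing of $\{\{y,z\}:y\in f\}\subseteq E$. Only the initial pairs for $D'$ fail to cross $f$. So this stream presents $f$ at budget $k$, while $I$ converges on it to an index of $g$. This contradiction proves the claim.

\emph{Iteration.} Let $\mathcal D_0=\{\varnothing\}$ and $\mathcal D_{j+1}=\{D\cup\{x\}:D\in\mathcal D_j,\ x\in U_D\}$ for $j<2k$. Let $T_i$ be the union of the sets $U_D$ over $D\in\mathcal D_0\cup\dots\cup\mathcal D_{2k}$. This set is finite, and it is computably enumerable uniformly in $i$. Given a member $f\subsetneq g$, start with $D=\varnothing$ and repeatedly add to $D$ a point of $U_D\setminus f$. The claim allows $2k+1$ such steps, so $|T_i\setminus f|\ge2k+1$.
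\end{proof}

\section{Proofs for Section~\ref{sec:pace}}\label{app:pace}

\begin{proof}[Proof of Theorem~\ref{thm:pace}]
A presentation of an infinite hypothesis at a sublinear pace has vanishing corruption. So (i) gives solvability at every sublinear pace, and hence (ii). It remains to derive (iii) from (ii) and (i) from (iii).

\emph{A common presentation.} Fix a pace $\varphi$ and a weak cascade $h_1,\dots,h_r$. Call a finite sequence \emph{legal} if all its prefixes satisfy $v_{h_j}\le\varphi(m_{h_j})$ for all $j$. Say that $h_j$ has \emph{slack} if its inequality is strict at the end of the sequence. Appending a pair preserves legality if every $h_j$ that the pair fails to cross has slack. We prove by downward induction on $i$:
\begin{quote}
$(*_i)$ Every legal sequence has a legal extension by pairs of $\Gamma_i$ after which $h_i,\dots,h_r$ all have slack.
\end{quote}
For $i=r+1$ nothing is required, and we take the empty extension. Let $i\le r$, and repeat the following round. Apply $(*_{i+1})$, then append a pair of $\Gamma_i$ that contains an unseen point of $h_i$. Such a pair exists because $h_i\cap\V(\Gamma_i)$ is infinite. The result is legal, since the pair crosses $h_1,\dots,h_i$ and the other members have slack.

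All pairs added in a round lie in $\Gamma_i$. So a round leaves $v_{h_i}$ unchanged and increases $m_{h_i}$. Since $\varphi$ is unbounded, $h_i$ has slack after finitely many rounds. One more application of $(*_{i+1})$ preserves this slack and proves $(*_i)$.

Starting from the empty sequence, alternately apply $(*_1)$ and append the next pair in an enumeration of all pairs. All prefixes of the resulting stream are legal. Every pair occurs, so each $h_j$ is covered by pairs that cross it. The stream therefore presents every $h_j$ at pace $\varphi$. Late outputs of a successful learner contain $h_1,\dots,h_r$, which proves (iii).

\emph{The learner.} Assume (iii). Choose $N_i\ge1$ larger than twice the size of every finite set of the form $h\cap\V(\Gamma(\F))$ with $h\in\F\subseteq\{g_0,\dots,g_i\}$. There are finitely many such sets. On input $\sigma$ select
\[
 L(\sigma)=\big\{g_i:\ i\le|\sigma|,\ \ m_{g_i}(\sigma)\ge N_i,\ \ v_{g_i}(\sigma)\le2^{-i-2}m_{g_i}(\sigma)\big\}.
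\]
With vanishing corruption, the target is selected from some time on.

To see that a nonempty $L(\sigma)$ is feasible, sort it as $h_1,\dots,h_r$ by nondecreasing progress. Fix $j$ and put $m=m_{h_j}(\sigma)$. For each of the $m$ counted points of $h_j$, choose a round in which it lies in a pair that crosses $h_j$. These rounds are distinct, because such a pair has only one point in $h_j$. Each of $h_1,\dots,h_{j-1}$ has progress at most $m$, so together they have at most $\sum_{i\ge0}2^{-i-2}m=m/2$ violations. At least $m/2$ of the chosen rounds therefore have a pair in $\Gamma_j$.

Let $g_i$ be the member of largest index $i$ among $h_1,\dots,h_j$. Then
\[
 |h_j\cap\V(\Gamma_j)|\ \ge\ m/2\ \ge\ m_{g_i}(\sigma)/2\ \ge\ N_i/2 .
\]
By the choice of $N_i$, the set on the left is infinite. So $h_1,\dots,h_r$ is a weak cascade, and $L(\sigma)$ is feasible.
\end{proof}

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

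For a fixed budget $k$, call a hypothesis \emph{alive} while its violation count is at most $k$. By Lemma~\ref{lem:gen} we may treat generation as the task $\Kgen$.

\begin{proof}[Proof of Proposition~\ref{prop:A}]
Any two members of $\Hyp_\Tr$ both contain one of $A,B,C$, so $\K_2\subseteq\Kgen$. It suffices to refute $\Kgen$ when there is a branch and to solve $\K_2$ when there is none.

\emph{An infinite branch.} Let $\pi$ be a branch, and suppose that $L$ solves $\Kgen$ from clean data. Let $s_\pi$ be the increasing union of the sets $s_t$ over the prefixes $t$ of $\pi$. The set $E=\Gamma(a,b,s_\pi)$ joins $C$ to $z$, joins $A\cup(R\cap s_\pi)$ to $\beta$, and joins $\{\alpha\}\cup(R\setminus s_\pi)$ to $B$. So it covers $\X$. Two applications of Lemma~\ref{lem:lock} give $\sigma\in E^*$ that locks both $a$ and $b$ over $E$.

Choose a prefix $t$ of $\pi$ so long that $s_t$ and $s_\pi$ agree on $\V(\sigma)$. Then $E'=E\cap\Delta(s_t)$ contains the pairs of $\sigma$. It also covers $s_t$, using the partners $z$, $\beta$ and $\alpha$. So $\sigma$ followed by a listing of $E'$ is a clean presentation of $s_t$. Late outputs on it contain $a$, $b$ and $s_t$, whose intersection is finite by \eqref{eq:triple}. This is a contradiction.

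\emph{Ready nodes.} Now let $\Tr$ be well-founded and fix $k$. Call $t\in\Tr$ \emph{ready} if $s_t$ is alive and at least $6k+1$ points of $R_t$ have appeared. The following hold at every time.
\begin{enumerate}[label=(\alph*)]
\item If $t$ is ready and $a$ and $s_{t'}$ are alive, then $t\sqsubseteq t'$.
\item If $a$ or $b$ is alive, then at most one node is ready.
\item At most two nodes are ready.
\end{enumerate}

For (a) and (b), let $t$ be ready, let $s_{t'}$ and some $e\in\{a,b\}$ be alive, and suppose $t\not\sqsubseteq t'$. Lemma~\ref{lem:partner} gives a pair $\{x,y\}\in\Gamma(e,s_t,s_{t'})$ with $x\in R_t$. Since $x\in s_t\setminus s_{t'}$, we have $y\in s_{t'}\setminus s_t\subseteq R\cup C$. Both points lie in $a$, so $e\ne a$. This proves (a). For $e=b$ we have $x\notin b$, so $y\in C$ and $|t'|>|t|$. Thus, if $a$ or $b$ is alive and $t\ne t'$ are both ready, then $|t'|>|t|$ whether or not $t\sqsubseteq t'$. By symmetry also $|t|>|t'|$. This proves (b).

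For (c), let $t_1,t_2,t_3$ be distinct ready nodes with $|t_1|\ge|t_2|\ge|t_3|$. By Lemma~\ref{lem:partner}, both $R_{t_1}$ and $R_{t_2}$ meet $\V(\Gamma(s_{t_1},s_{t_2},s_{t_3}))$. The block $R_{t_1}$ misses $s_{t_2}$ and $s_{t_3}$, so some point lies in $(s_{t_2}\cap s_{t_3})\setminus s_{t_1}$. It is not in $C$, because $|t_1|$ is largest. So it lies in some $R_u$, where $u$ is a prefix of $t_2$ and $t_3$ but not of $t_1$.

In particular $t_2\not\sqsubseteq t_1$, so $R_{t_2}$ misses $s_{t_1}$ as well as $s_{t_3}$. Hence some point lies in $(s_{t_1}\cap s_{t_3})\setminus s_{t_2}$. It is not in $C$, because $|t_3|\le|t_2|$. So some $u'$ is a prefix of $t_1$ and $t_3$ but not of $t_2$. The prefixes $u$ and $u'$ of $t_3$ are comparable, which forces $u\sqsubseteq t_1$ or $u'\sqsubseteq t_2$. This contradiction proves (c).

\emph{The learner.} Select every $s_t$ with $t$ ready, and select $b$ if it is alive. Select $a$ if it is alive, unless $b$ is alive and some node is ready. By (b) and (c), at most two hypotheses are selected. A target $b$ or $s_t$ is selected from some time on.

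Let the target be $a$, so that $a$ is always alive. If $b$ ever ceases to be alive, then $a$ is selected from then on. So assume that $b$ is always alive. If $t$ is ready at one time and $t'$ at the same or a later time, then $s_{t'}$ was alive at the first time, and (a) gives $t\sqsubseteq t'$. The nodes that are ever ready thus form a chain in $\Tr$, which is finite. For each node $t$ of this chain, the stream shows infinitely many points $c_j$ with $j\ge|t|$. By \eqref{eq:triple} and Lemma~\ref{lem:partner}, $s_t$ eventually ceases to be alive. So from some time on no node is ready, and $a$ is selected.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
We determine the feasible families and then treat the two kinds of trees.

\emph{Feasible families.} For $d\in D_\Tr$ put $\F_d=\{a,b,h_0,\dots,h_{|d|-1},s_d\}$. We have $a\cap b=\bigcup_iY_i$. The block $Y_i$ misses $h_i$, and it misses $s_d$ when $i\ge|d|$. So $\bigcap\F_d=\varnothing$.

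Conversely, let $\F$ be a finite family that contains no $\F_d$. If $b\notin\F$, then $A\subseteq\bigcap\F$. If $a\notin\F$, then $B\subseteq\bigcap\F$. Otherwise let $i$ be least with $h_i\notin\F$. Every $s_d\in\F$ then has $|d|>i$, so $Y_i\subseteq\bigcap\F$. In each case $\F$ is feasible.

\emph{An infinite branch.} Let $\pi$ be a branch and fix $k$. At time $n$, select the alive hypotheses among the first $n$ members of the class, with one restriction: select $h_i$ only if $8k+1$ points $c_{i,j}$ with $j\ge\pi_i$ have appeared. Every target is selected from some time on.

Suppose that a selection contains $\F_d$. Since $d\in D_\Tr$, some $i<|d|$ has $\pi_i>d_i$. The points $c_{i,j}$ with $j\ge\pi_i$ lie in $a$ and $h_i$, and outside $b$ and $s_d$. Lemma~\ref{lem:partner}, applied to these four hypotheses, gives a point of $b\setminus a$ that lies in $s_d$ but not in $h_i$. But $(b\setminus a)\cap s_d=B\subseteq h_i$. So every selection is feasible.

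\emph{A well-founded tree.} Suppose that $L$ solves $\Kgen$ from clean data. Let $E_0$ consist of the pairs that join $A$ to $\beta$, $B$ to $\alpha$, $Y_i$ to $y_i$, and $c_{i,j}$ to $q_i$, for all $i,j$. By the table, these pairs cover $\X$ and cross $a$, $b$ and every $h_l$. They also cross $s_d$, except for the pairs $\{c_{i,j},q_i\}$ with $i<|d|$ and $j>d_i$.

By Lemma~\ref{lem:lock}, some $\sigma_0\in E_0^*$ locks $a$ and $b$ over $E_0$. We choose numbers $d_0,d_1,\dots\in\Nat$ and sequences $\sigma_i\in E_i^*$, where
\[
 E_i=E_0\setminus\big\{\{c_{l,j},q_l\}:\ l<i,\ j>d_l\big\}.
\]
The set $E_i$ covers every point except the $c_{l,j}$ with $l<i$ and $j>d_l$. In particular it covers $h_i$. So, given $\sigma_i$, Lemma~\ref{lem:lock} yields an extension $\sigma_{i+1}\in E_i^*$ that locks $h_i$ over $E_i$. Choose $d_i$ at least as large as every $j$ with $c_{i,j}\in\V(\sigma_{i+1})$. Then $\sigma_{i+1}\in E_{i+1}^*$.

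The nodes $t\in\Tr$ with $t_i\le d_i$ for all $i<|t|$ form a finitely branching well-founded tree, which is finite by K\"onig's lemma. So $d=(d_0,\dots,d_{n-1})$ lies in $D_\Tr$ for some $n\ge1$. The pairs of $E_n$ cross $s_d$ and cover it. Hence $\sigma_n$ followed by a listing of $E_n$ is a clean presentation of $s_d$. The sets $E_i$ decrease, so the locks of $a,b,h_0,\dots,h_{n-1}$ all hold on this stream. Its late outputs therefore contain $\F_d$, which is not feasible. This is a contradiction.
\end{proof}

\end{document}
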